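# Bounded or exponential: the size of logistic network approximations to max-stable processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Max-linear models and generalized logistic mixtures are dense among the extreme value distributions of a fixed dimension. We ask how large such a model must be when the dimension $d$ grows, allowing also nesting to any depth. The target is a max-stable process observed at $d$ independent random sites, a setting which includes all exchangeable max-stable sequences. The error is the transport distance per coordinate, which is dominated by total variation. We prove a dichotomy: either every accuracy is reached with a bounded number of nodes, or every sufficiently fine accuracy requires $e^{\Theta(d)}$ nodes. Among models with independent and identically distributed spectral variables, only the logistic and the completely dependent ones are of the first kind. Brown–Resnick and extremal-$t$ processes with a nugget are of the second kind. Finally, each additional level of nesting can reduce the size from exponential to bounded.

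## 1. Introduction

Many of the extreme value models that can be written down in any dimension are built from maxima and positive stable mixing. This line of work includes the nested logit model of McFadden [18], the asymmetric and nested logistic models of Tawn [21], the stable mixtures of Fougères et al. [10] and the spatial model of Reich and Shaby [20]. Daly and Bierlaire [5] described nesting by a directed acyclic graph. We call the resulting models, with max-linear factors included, *logistic networks*.

Fougères, Mercadier and Nolan [9] organized these constructions as operations on scale functions. They proved that discrete spectral measures and generalized logistic mixtures give dense classes; see Fosgerau et al. [8] for a related result in discrete choice. Their motivation was modeling in high dimension. They suggested that a few logistic terms could replace many point masses there, and they expected the dense classes to be hard to tell apart with data. Denseness does not settle either point, since it gives no information on the size of the approximating model.

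For the uniform distance between distribution functions, the size is never large. A discrete scale function is a sum of seminorms, so by the sparsification theorem of Jambulapati et al. [14], a number of max-linear factors nearly linear in $d$ suffices at any fixed accuracy. But this distance only compares probabilities of orthants. It does not ensure that a sample from the model resembles a sample from the target. We use instead the transport distance per coordinate, a version of Ornstein's $\bar d$. Lower bounds for it also hold in total variation. Bounds on distances between two given max-stable laws can be found in Hashorva [11].

Our main result, Theorem 1, applies to every max-stable process whose finite-dimensional laws are measurable in the sites, observed at $d$ independent sites drawn from an atomless distribution. The required number of nodes is either bounded in $d$ for every accuracy, or exponential in $d$ for every fine enough accuracy. This holds for each bound on the depth, and also with no bound. We then locate the classical models:

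- A model with independent and identically distributed (i.i.d.) spectral variables needs exponential size at any depth, unless it is logistic or completely dependent (Theorem 2). This covers the symmetric Hüsler–Reiss [12], Dirichlet [4] and negative logistic models.
- Brown–Resnick [15] and extremal-$t$ [19] processes with a nugget need exponential size at any depth (Corollary 2).
- For every $k\ge2$, a nested logistic model with $k$ nodes needs exponential size at depth $k-1$ (Theorem 3).

The proofs represent a network as a cascade in which the logistic exponent plays the role of time. This representation rests on the Gumbel decomposition of Cardell [3], and is a form of Neveu's branching process, see Bertoin and Le Gall [2]. Our latent description of a process is de Finetti's; Mai [17] determined it for exchangeable max-stable sequences. The new step is Proposition 1: a network of subexponential size that imitates a conditionally i.i.d. vector can be replaced by a symmetric network. Results in a similar spirit, for other models and by other methods, are due to Austin [1] for Gibbs measures and to Eldan and Shamir [6] for the depth of neural networks.

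Section 2 introduces the distance and the targets. Section 3 defines the networks and states their structural properties. The results on size are in Section 4, and the proofs are collected in Section 5.

## 2. Joint dependence in growing dimension

### 2.1. Scale function and transport distance

Let $X$ be a max-stable vector in $\mathbb R^d$ with unit Fréchet margins. Its scale function [9] is
$$\sigma(u)=-\log P(u_1X_1\le1,\dots,u_dX_d\le1),\qquad u\in\mathbb R_+^d .$$
We mostly work with $Y=\log X$, whose margins have the distribution function $\Phi(x)=\exp(-e^{-x})$. The letter $G$ denotes a variable with this distribution, independent of everything else.

The distance between two laws on $\mathbb R^d$ is
$$\rho=\inf\ \frac1d\sum_{i=1}^dE|\Phi(Y_i)-\Phi(Y_i')|,$$
where the infimum is over their couplings $(Y,Y')$. It is at most the total variation distance. For $d=1$ it equals
$$\|F-F'\|=\int|F-F'|\,d\Phi ,$$
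where $F,F'$ are the distribution functions, and it is attained by the quantile coupling.

### 2.2. Latent kernel

A *target* is a max-stable process $(X(s))_{s\in[0,1]}$ with unit Fréchet margins whose finite-dimensional laws are measurable functions of the sites. No continuity is assumed. Let $s_1,s_2,\dots$ be independent uniform sites, and let $P_d$ be the law of $(\log X(s_i))_{i\le d}$ given the sites. Any atomless standard probability space can replace $[0,1]$. An exchangeable max-stable sequence is a target for which $P_d$ does not depend on the sites.

The pairs $(s_i,\log X(s_i))$ are exchangeable. By de Finetti's theorem [16, Theorem 1.1], they are i.i.d. given a random probability measure, whose first margin is uniform. Disintegrating it gives random distribution functions $F(s,\cdot)$, independent of the sites, such that for almost every sequence of sites
$$P_d\big((-\infty,y]\big)=E\prod_{i=1}^dF(s_i,y_i),\qquad d\ge1 . \tag{1}$$
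We call $F$ the *latent kernel*. Any jointly measurable $F$ satisfying (1) may be used below.

## 3. Classes of logistic networks

### 3.1. Nested models

A *network* is a finite directed acyclic graph with a root. Each node $v$ has an exponent $p_v\in[1,\infty]$. The root has exponent $1$, exponents increase strictly along edges, and $p_v=\infty$ exactly when $v$ is terminal. Each node carries a function on $\mathbb R^d_+$:
$$g_v(u)=\max_ia_{vi}u_i\quad(v\text{ terminal}),\qquad g_v(u)=\Big(\sum_{v'\text{ child of }v}\big(a_{vv'}g_{v'}(u)\big)^{p_v}\Big)^{1/p_v}\quad(\text{otherwise}).$$
Here $a_{vv'}>0$, and each vector $(a_{vi})_i$ is nonnegative and nonzero. The scale function of the network is $\sigma=g_{\rm root}$, and we require $\sigma(e_i)=1$ for all $i$. Equal exponents along an edge would add nothing, since the child can then be expanded inside its parent.

A *leaf* is a terminal node with a single nonzero weight. The *size* is the number of nodes other than the root and the leaves. The *depth* is the largest number of such nodes on a path. There is no restriction on the number of edges, or on the magnitude of the weights and exponents.

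Depth one contains the discrete spectral measures and the generalized logistic mixtures with finitely many terms of [9], even with a different exponent for each term. Once margins are standardized, the class of networks is closed under the operations of [9, Lemmas 1–3]. Indeed, a maximum of independent vectors adds their scale functions, stable mixing maps $\sigma(u)$ to $\sigma(u^{1/\alpha})^\alpha$, and a max product changes only the terminal nodes.

### 3.2. Cascade representation

Unfold the graph into a finite tree and absorb the edge weights into the terminal nodes. The *profile* of a node $v$ is the vector
$$w_{vi}=\log g_v(e_i)\in[-\infty,\infty),\qquad i=1,\dots,d.$$
If the network has size $m$, the nodes other than the root and the leaves have at most $m$ distinct profiles, up to additive constants. This is the only way in which the size will be used.

For a non-root node $v$, let $b_v$ be the exponent of its parent. We say that $v$ is *alive* at time $q$ if $b_v\le q<p_v$, and write $\mathcal A_q$ for the set of such nodes. A node is regarded as lying *below* itself and below each of its ancestors.

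Give each non-root node an independent Poisson process of points $(q,z)\in(1,\infty)\times(0,\infty)$, with intensity
$$q^{-1}z^{-2}\,dq\,dz. \tag{2}$$
Its *noise* $N_v(q)$ is $\gamma(1-1/q)$ plus the compensated sum of the jumps $r^{-1}\log(1+z)$ over its points $(r,z)$ with $r\le q$. Here $\gamma$ is Euler's constant. Let $\mathcal F_q$ be the natural filtration of these Poisson processes.

The root has position $0$. Every other node starts at the final position of its parent and moves according to
$$T_v(q)=T_v(b_v)+N_v(q)-N_v(b_v),\qquad b_v\le q\le p_v .$$
Thus a point $(q,z)$ of an alive node multiplies $e^{qT_v}$ by $1+z$.

Let $Y_i^v$ be the maximum of $T_{v'}(\infty)+w_{v'i}$ over the terminal nodes $v'$ below $v$, and let $Y=Y^{\rm root}$. The *path of $i$* joins the root to the almost surely unique terminal node attaining $Y_i$. Put
$$Z_i(q)=e^{qM_i(q)}=\sum_{v\in\mathcal A_q}e^{q(T_v(q)+w_{vi})},\qquad \pi_{iv}(q)=\frac{e^{q(T_v(q)+w_{vi})}}{Z_i(q)} .$$

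**Lemma 1.** *Let $v\in\mathcal A_q$. Conditionally on all the noise except that of $v$ after time $q$ and that of its strict descendants,*
$$P(Y^v\le y\mid\cdot)=\exp\big(-e^{qT_v(q)}g_v(e^{-y})^q\big). \tag{3}$$
*The vector $e^Y$ has scale function $\sigma$. Given $\mathcal F_q$, the variable $Y_i$ has the law of $M_i(q)+G/q$, and the path of $i$ contains $v$ with probability $\pi_{iv}(q)$. Moreover,*
$$P(Z_i(q)>t)\le2t^{-1/q},\qquad t>0. \tag{4}$$

### 3.3. Step networks

A *step network* is a model defined in all dimensions at once. It consists of a finite tree, exponents that start at $1$ and increase strictly along edges, and step functions $a_v:[0,1]\to\mathbb R_+$. Childless nodes may have a finite or an infinite exponent. At the sites $s_1,\dots,s_d$ it is the network
$$g_v(u)=\Big(\sum_{i=1}^d(a_v(s_i)u_i)^{p_v}+\sum_{v'\text{ child of }v}g_{v'}(u)^{p_v}\Big)^{1/p_v},$$
with a maximum when $p_v=\infty$, and with unit margins. In other words, each node of finite exponent receives one leaf per site. The size and depth are bounded by those of the tree, whatever $d$ is.

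Conditioning on the noise of the tree, and applying (3) to the leaves, gives the latent kernel
$$\widetilde F(s,x)=\exp\Big(-\sum_{p_v<\infty}a_v(s)^{p_v}e^{p_v(T_v(p_v)-x)}\Big)\prod_{p_v=\infty}1\{T_v(\infty)+\log a_v(s)\le x\}. \tag{5}$$

Let $\mathcal K$ be the class of right-continuous functions $F$ for which there are $M\in[-\infty,\infty)$ and a measure $A$ on $[1,\infty)$ with
$$F(x)=0\quad(x<M),\qquad F(x)=\exp\Big(-\int e^{-px}A(dp)\Big)>0\quad(x>M).$$
The pair $(M,A)$ is determined by $F$. The functions (5) belong to $\mathcal K$.

**Lemma 2.** *Suppose that $F_n\in\mathcal K$ converges, at the continuity points of the limit, to a nondecreasing right-continuous function $F$ with $F(\infty)=1$. Then $F\in\mathcal K$ and $A_n\to A$ vaguely.*

### 3.4. Local nodes and symmetrization

Return to an arbitrary network, unfolded as in Section 3.2. Fix $\delta\in(0,1)$, $K>0$ and a set $J$ of $n\ge1/\delta$ coordinates. Angle brackets $\langle\cdot\rangle$ denote the average over $i\in J$, or over $(i,j)\in J^2$.

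Let $h_v$ be the $(\lfloor\delta n\rfloor+1)$-th largest of the numbers $w_{vj}$, $j\in J$. Call $v$ *local at $i\in J$* if $w_{vi}>h_v+K$. Every leaf of coordinate $i$ is local at $i$, and the root is not. Let $C_i$ be the set of nodes that are local at $i$ and have no strict ancestor local at $i$. A node is *open for $i$* if it lies below no node of $C_i$.

Let $F_i$ be the conditional distribution function of $Y_i$ given the noise of the nodes open for $i$. By (3),
$$F_i(x)=\exp\Big(-\sum_{v\in C_i}e^{b_v(T_v(b_v)+w_{vi}-x)}\Big)\prod_{\substack{v\text{ terminal}\\ \text{open for }i}}1\{T_v(\infty)+w_{vi}\le x\}. \tag{6}$$
This has the form (5). Let $\widehat F_J$ be the empirical distribution function of $(Y_j)_{j\in J}$, and put $\kappa=\delta+2e^{-K/2}$.

**Lemma 3.** *For every network, $E\|\widehat F_J-\langle F_i\rangle\|\le\sqrt{5\kappa}$.*

Lemma 3 holds at any size, but the $F_i$ may differ widely from one coordinate to another. The next result shows that, near a conditionally i.i.d. law, this requires exponential size.

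**Proposition 1.** *For every $\varepsilon>0$ there are $\delta$, $K$ and $\eta\in(0,\delta\log2]$ with the following property. Suppose that a network of size $m$ and a set $J$ satisfy $\log(m+2)\le\eta|J|$, and that the law of $(Y_j)_{j\in J}$ is within $\rho$-distance $\eta$ of a mixture of i.i.d. laws. Then*
$$\big\langle E\|F_i-\widehat F_J\|\big\rangle\le\varepsilon .$$

## 4. Size of the approximating models

Fix a target and $D\in\{1,2,\dots,\infty\}$. For $0<\varepsilon<1$, let $m_D(d,\varepsilon)$ be the smallest size of a network of depth at most $D$ whose law is at $\rho$-distance less than $\varepsilon$ from $P_d$. The graph, the weights and the exponents may all depend on $d$ and on the sites.

**Theorem 1.** *Exactly one of the following holds.*

*(a) For every $\varepsilon$ there is a step network of depth at most $D$ which, for almost every sequence of sites, is at distance less than $\varepsilon$ from $P_d$ for all large $d$. In particular, $\sup_dm_D(d,\varepsilon)<\infty$ almost surely.*

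*(b) There are $\varepsilon_0,c>0$ such that, for almost every sequence of sites, all large $d$ and all $\varepsilon\le\varepsilon_0$,*
$$e^{cd}\le m_D(d,\varepsilon)\le(7/\varepsilon)^d .$$

*Alternative (a) holds if and only if*
$$\inf E\int_0^1\|F(s,\cdot)-\widetilde F(s,\cdot)\|\,ds=0, \tag{7}$$
*where the infimum is over step networks of depth at most $D$ and over couplings of the two latent kernels. In that case $F(s,\cdot)\in\mathcal K$ almost surely, for almost every $s$.*

For exchangeable sequences, (7) can be read on the scale function, viewed as a function of finitely supported sequences $u$. Let $\mathcal C_0=\{\sum_iu_i\}$. Let $\mathcal C_D$ be the closed convex hull, under pointwise convergence, of the functions $\sigma(u^{1/\alpha})^\alpha$ with $\sigma\in\mathcal C_{D-1}$ and $0<\alpha\le1$. Let $\mathcal C_\infty$ be the closure of their union.

**Corollary 1.** *An exchangeable target satisfies (a) if and only if $\sigma\in\mathcal C_D$. For $D=1$, this means that $\sigma(u)=\int_{[0,1]}\|u\|_{1/\alpha}\,\lambda(d\alpha)$ for a probability measure $\lambda$.*

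Next consider targets of the form
$$X(s)=\max_{k\ge1}W_k(s)/\Gamma_k. \tag{8}$$
Here the $\Gamma_k$ are the points of a unit-rate Poisson process on $(0,\infty)$. The $W_k$ are independent copies, also independent of the $\Gamma_k$, of a nonnegative spectral process $W$ with $EW(s)=1$.

**Corollary 2.** *Suppose that the variables $W(s)$ are conditionally independent given a random element $B$, with conditional laws measurable in $(s,B)$. Suppose that, for $s$ in a set of positive measure, $W(s)$ has finite moments of all orders and its conditional law has unbounded support with positive probability. Then (b) holds for $D=\infty$, and hence for every $D$.*

This applies when $W(s)$ is proportional to $\exp(B(s)+\tau\xi_s)$ or to $(B(s)+\tau\xi_s)_+^\nu$, where $B$ is a measurable Gaussian process, the $\xi_s$ are independent standard normal variables independent of $B$, and $\tau,\nu>0$. These are the Brown–Resnick and extremal-$t$ processes with a nugget.

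For i.i.d. spectral variables no tail condition is needed.

**Theorem 2.** *Suppose that the $W(s)$ in (8) are i.i.d. If they are constant, or Fréchet with location zero, the target is a network of size at most one. In every other case, (b) holds for $D=\infty$.*

Lognormal, gamma and Weibull variables give the symmetric Hüsler–Reiss, Dirichlet and negative logistic models. By Mai [17], the laws in Theorem 2, together with independence, are all the extreme points of the convex set of scale functions of exchangeable sequences.

Finally we compare depths. Fix $k\ge2$ and $1<p_1<\dots<p_k<\infty$, and divide $[0,1]$ into equal intervals $I_1,\dots,I_k$. Consider the nested logistic target
$$\sigma=g_1,\qquad g_l(u)=\Big(\sum_{i:\,s_i\in I_l}u_i^{p_l}+g_{l+1}(u)^{p_l}\Big)^{1/p_l},\qquad g_{k+1}=0. \tag{9}$$

**Theorem 3.** *The target (9) is a step network of size $k$ and depth $k$. It satisfies (b) for $D=k-1$.*

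**Remark 1.** Under (b), every network of depth at most $D$ and size below $e^{cd}$ is at total variation distance at least $\varepsilon_0$ from $P_d$. A test between the two laws therefore needs only $O(\varepsilon_0^{-2})$ independent copies of the vector, however large $d$ is.

**Remark 2.** We do not compute $\varepsilon_0$ and $c$. Alternative (a) makes no claim about total variation, and in particular we prove no lower bound for Brown–Resnick processes without a nugget. The piecewise polynomial class of [9] is not treated.

## 5. Proofs

We use two standard facts about the filtration of a Poisson process [13, Theorems II.1.8 and III.4.34]. The expected sum of a nonnegative predictable function over the points is its expected integral against the intensity. Every square-integrable martingale is purely discontinuous, so the covariance of the increments of two such martingales is the expected sum of the products of their jumps.

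**Proof of Lemma 1.** Since
$$\int_0^\infty\log^2(1+z)\,z^{-2}dz=\pi^2/3, \tag{10}$$
the noise is square integrable and converges as $q\to\infty$. By (2), the increment $N_v(\infty)-N_v(q)$ has mean $\gamma/q$ and Lévy density
$$\int_q^\infty\frac{e^{rx}}{(e^{rx}-1)^2}\,dr=\frac1{x(e^{qx}-1)},\qquad x>0.$$
These are the characteristics of $G/q$. It follows that $N_v(p)-N_v(q)+G/p$ has the law of $G/q$ for $p>q$.

The right side of (3) is the conditional probability that $T_v(q)+G/q\le-\log g_v(e^{-y})$. This proves (3) for terminal nodes. Suppose that (3) holds for the children of $v$. Their vectors are independent given $T_v(p_v)$, and multiplying their distribution functions gives the formula for $v$ at time $p_v$. The identity in law above then gives it at time $q$. The same multiplication at the root gives $\sigma$.

Given $\mathcal F_q$, the variables $Y_i^v$, $v\in\mathcal A_q$, are independent Gumbel variables of scale $1/q$. This gives the law of their maximum and of the node attaining it. Finally,
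$$P(M_i(q)>x)\,P(G\ge0)\le P(Y_i>x)\le e^{-x},$$
and $P(G\ge0)>1/2$, which proves (4). □

**Proof of Lemma 2.** Let $M=\inf\{x:F(x)>0\}$ and $x_0>M$. For large $n$, the function $-\log F_n$ is the Laplace transform of $A_n$ on $(x_0,\infty)$. Its limit $-\log F$ is convex there, hence continuous, so convergence holds at every point. The extended continuity theorem [7, Section XIII.1, Theorem 2a] says that such a limit is the Laplace transform of a measure $A$, and that $A_n\to A$ vaguely. □

**Proof of Lemma 3.** Let $C_{ij}=\{v\in C_i:w_{vi}>w_{vj}+K\}$. Let $B_{ij}$ be the event that the path of $i$ meets $(C_i\setminus C_{ij})\cup C_{ji}$. We first show that
$$\langle P(B_{ij})\rangle\le\kappa. \tag{11}$$
The path of $i$ meets $C_i$ at most once, and a node of $C_i$ belongs to $C_{ij}$ for all but at most $\delta n$ indices $j$. So the set $C_i\setminus C_{ij}$ contributes at most $\delta$.

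The subtrees rooted in $C_{ji}$ are disjoint. By (3) at their birth times, $K+\max_{v\in C_{ji}}Y_i^v$ is stochastically smaller than $Y_j$. The path of $i$ therefore meets $C_{ji}$ with probability at most
$$P(Y_i\le-K/2)+P(Y_j>K/2)\le2e^{-K/2}.$$
This proves (11).

Fix $i\ne j$. Define $Y_i'$ like $Y_i$, using only the paths that avoid $(C_i\setminus C_{ij})\cup C_{ji}$, and define $Y_j'$ symmetrically. Then $Y_i'=Y_i$ outside $B_{ij}$. Let $\mathcal G$ be generated by the noise of the nodes lying below neither $C_{ij}$ nor $C_{ji}$.

None of the nodes used by $Y_i'$ lies below $C_{ji}$. Each of them is either open for $i$, in which case its noise is in $\mathcal G$, or lies below $C_{ij}$, in which case it is not. This has two consequences. First, $Y_i'$ and $Y_j'$ are independent given $\mathcal G$. Second, $F_i'(x)=P(Y_i'\le x\mid\mathcal G)$ is also the conditional distribution function of $Y_i'$ given the noise of the nodes open for $i$. Hence $E|F_i'(x)-F_i(x)|\le P(B_{ij})$.

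Put $\zeta_i=1\{Y_i\le x\}-F_i(x)$. The primed versions of $\zeta_i$ and $\zeta_j$ are orthogonal, and all these variables are bounded by $1$ in absolute value. So
$$|E\zeta_i\zeta_j|\le2P(B_{ij})+2P(B_{ji}).$$
Averaging gives $E\langle\zeta_i\rangle^2\le4\kappa+1/n\le5\kappa$. Take square roots and integrate against $d\Phi$. □

**Proof of Proposition 1.** Fix $Q>1$, $\delta$ and $K$, with $\kappa\le1$. Consider any sequence of networks and sets $J$ satisfying the hypotheses with $\eta\to0$. We bound the limit superior of $\langle E\|F_i-\widehat F_J\|\rangle$ in terms of $Q$ and $\kappa$ alone. Convergence in measure refers to $dq\otimes P$, with $q\in[1,Q]$.

For nodes with $h_v>-\infty$, put
$$\omega_{vi}=w_{vi}-h_v,\qquad\mu_v(q)=e^{q(T_v(q)+h_v)}.$$
Sums and maxima involving these quantities are restricted to such nodes, the root excepted. There are at most $m$ distinct vectors $\omega_v$.

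Let $\mu(q)=\sum_{v\in\mathcal A_q}\mu_v(q)$. The numbers $\sum_{v\in\mathcal A_q}\mu_v1\{\omega_{vj}\ge0\}$, $j\in J$, lie in $[0,\mu]$, have average at least $\delta\mu$, and are bounded by $Z_j$. So $Z_j\ge\delta\mu/2$ for at least a fraction $\delta/2$ of the indices. By (4),
$$P(\mu(q)>t)\le(4/\delta)(\delta t/2)^{-1/Q},\qquad t\ge2/\delta,\quad q\le Q. \tag{12}$$

*Step 1: uneven profiles carry little weight.* Fix $R>0$, and let
$$f(t)=\max(-R,\min(t,R)),\qquad r_v=\big\langle(f(\omega_{vi})-f(\omega_{vj}))^2\big\rangle .$$
We claim that
$$V(q):=\sum_{v\in\mathcal A_q}\mu_v(q)\,r_v\longrightarrow0\quad\text{in measure}. \tag{13}$$
The reason is that a large jump at an uneven node would leave its profile visible in $Y$.

For $L>0$ define the statistics
$$S_v=\big\langle(f(\omega_{vi})-f(\omega_{vj}))(\Phi(Y_i-L)-\Phi(Y_j-L))\big\rangle .$$
Each has the form $\langle c_i\Phi(Y_i-L)\rangle$, with $\langle c_i\rangle=0$ and $|c_i|\le4R$. Under an i.i.d. law these statistics are centered, and Hoeffding's lemma bounds the expected maximum of their absolute values by $4R\sqrt{\log(m+2)/n}$. The same bound holds under a mixture of such laws. Also $\Phi(y-L)=\Phi(y)^{e^L}$ is an $e^L$-Lipschitz function of $\Phi(y)$. The hypotheses therefore give
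$$E\max_v|S_v|\le4R(\sqrt\eta+e^L\eta)\longrightarrow0. \tag{14}$$

Let $\psi_q(a)=E\Phi(a+G/q)$. By Lemma 1, the martingale $S_v(q)=E[S_v\mid\mathcal F_q]$ is obtained from $S_v$ by replacing each $\Phi(Y_i-L)$ with $\psi_q(M_i(q)-L)$. The function $\psi_q$ is increasing, and $\psi_q'\ge c_R>0$ on $[-R,R+1]$, uniformly in $q\ge1$.

Fix $\theta>0$. Call a jump *large* if it occurs at an alive node $v$ with $r_v\ge\theta$ and increases $\mu_v$ by an amount in $[e^{qL},2e^{qL}]$. By (2), large jumps occur at rate
$$\frac{e^{-qL}}{2q}\,U(q),\qquad U(q)=\sum_{v\in\mathcal A_q:\,r_v\ge\theta}\mu_v(q).$$
Write the amount as $e^{q(L+t)}$, with $0\le t\le1$. After the jump,
$$e^{q(M_j(q)-L)}=e^{q(M_j(q-)-L)}+e^{q(t+\omega_{vj})}.$$
Adding these exponentials corresponds to taking the maximum of two independent Gumbel variables of scale $1/q$. Hence
$$0\le\psi_q(M_j(q)-L)-\psi_q(t+\omega_{vj})\le\psi_q(M_j(q-)-L).$$
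With $\beta(q)=\langle\psi_q(M_j(q-)-L)\rangle$, it follows that just after the jump
$$S_v(q)\ge c_R\theta-4R\beta(q).$$
Note that $E\beta(q)=E\Phi(G-L)\le e^{-L}$.

Let $\tau$ be the first time at which some $S_v(q)$ reaches $c_R\theta/2$. By Doob's inequality and (14), $P(\tau\le Q)\to0$. A large jump at a time $q\le\tau$ with $\beta(q)\le c_R\theta/(8R)$ must occur exactly at $\tau$. The compensation formula thus gives
$$\frac{e^{-QL}}{2Q}\,E\int_1^QU(q)\,1\{q\le\tau,\ \beta(q)\le c_R\theta/(8R)\}\,dq\le P(\tau\le Q)\longrightarrow0 .$$
Markov's inequality for $\beta$ then yields
$$\limsup E\int_1^Q\min(1,U(q))\,dq\le\frac{8RQ}{c_R\theta}\,e^{-L}.$$
Since $U$ does not depend on $L$, we get $U\to0$ in measure. Now $V\le\theta\mu+4R^2U$, and $\theta$ is arbitrary. So (13) follows from (12).

*Step 2: two coordinates give almost the same weights to open nodes.* For $v\in\mathcal A_q$, put
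$$y_{iv}=e^{q(T_v(q)+w_{vi})}1\{v\text{ open for }i\},\qquad \Delta_{ij}(q)=\sum_{v\in\mathcal A_q}|y_{iv}-y_{jv}| .$$
Let $\bar y_{iv}=\mu_ve^{q\min(\omega_{vi},K)}$, with $\bar y_{iv}=0$ when $h_v=-\infty$. Then $\bar y_{iv}\le Z_i\pi_{iv}$ always, and $y_{iv}=\bar y_{iv}$ when $v$ is open for $i$.

Suppose that $v$ is open for $i$ but not for $j$. Then
$$|y_{iv}-y_{jv}|\le|\bar y_{iv}-\bar y_{jv}|+\min(Z_i\pi_{iv},Z_j\pi_{jv}).$$
Such a node lies below $C_{ji}$ or below $C_j\setminus C_{ji}$. In the first case, $B_{ij}$ occurs whenever the path of $i$ contains $v$. In the second, $B_{ji}$ occurs whenever the path of $j$ contains $v$. The same holds with $i$ and $j$ exchanged. Summing over $v$ gives
$$\Delta_{ij}\le\sum_{v\in\mathcal A_q}|\bar y_{iv}-\bar y_{jv}|+Z_iP(B_{ij}\mid\mathcal F_q)+Z_jP(B_{ji}\mid\mathcal F_q).$$

For $R\ge K$, the Cauchy–Schwarz inequality bounds the average of the first term by
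$$Qe^{QK}\sqrt{\mu V}+2e^{-R}\mu .$$
By (12) and (13), with $R$ arbitrarily large, this average tends to zero in measure. For the other two terms, split according to whether $Z_i>\kappa^{-1/2}$. Then (4) and (11) give
$$\big\langle E\min\big(1,Z_iP(B_{ij}\mid\mathcal F_q)\big)\big\rangle\le2\kappa^{1/(2Q)}+\kappa^{1/2}.$$
Consequently,
$$\limsup\int_1^Q\langle E\min(1,\Delta_{ij}(q))\rangle\,dq\le6Q\kappa^{1/(2Q)}. \tag{15}$$

*Step 3: the conditional laws stay together.* Fix $x$, and let $F_i^q(x)=E[F_i(x)\mid\mathcal F_q]$. By (3),
$$F_i^q(x)=\exp\Big(-\sum_{v\in C_i,\ b_v\le q}e^{b_v(T_v(b_v)+w_{vi}-x)}-e^{-qx}\sum_{v\in\mathcal A_q}y_{iv}\Big). \tag{16}$$
These martingales all start at $\Phi(x)$. They do not jump when a node is replaced by its children, because $e^{p_vw_{vi}}=\sum_{v'}e^{p_vw_{v'i}}$.

Write $\phi=F_i^{q-}(x)$ and $\phi'=F_j^{q-}(x)$, and assume by symmetry that $\phi\ge\phi'$. Write $\lambda_v=e^{-qx}y_{iv}$ and $\lambda_v'=e^{-qx}y_{jv}$, evaluated just before $q$. A point $(q,z)$ at $v$ changes $F_i^q(x)-F_j^q(x)$ by
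$$-(\phi-\phi')(1-e^{-z\lambda_v})-\phi'(e^{-z\lambda_v'}-e^{-z\lambda_v}).$$
Since $\int_0^\infty\min(1,z\lambda)^2z^{-2}dz=2\lambda$, the squared jumps accumulate at rate at most
$$4(\phi-\phi')^2\sum_v\lambda_v+4\phi'^2\sum_v|\lambda_v-\lambda_v'|.$$
By (16), $\sum_v\lambda_v\le\log(1/\phi)\le\log(1/(\phi-\phi'))$. Also
$$\phi'^2\sum_v|\lambda_v-\lambda_v'|\le2\phi'^2\log(1/\phi')\le1,$$
and the left side is at most $e^{Q|x|}\Delta_{ij}$ as well.

By Jensen's inequality, the function $u(q)=\langle E(F_i^q(x)-F_j^q(x))^2\rangle$ therefore satisfies, for $q\le Q$,
$$u(q)\le a+2\int_1^qu(r)\log\frac e{u(r)}\,dr,\qquad a=4e^{Q|x|}\int_1^Q\langle E\min(1,\Delta_{ij})\rangle\,dr .$$
The function $t\log(e/t)$ is increasing on $[0,1]$. Comparison with the corresponding differential equation gives $u(Q)\le e\,a^{\exp(-2Q)}$. By (15) and Fatou's lemma,
$$\limsup\langle E\|F_i^Q-F_j^Q\|\rangle\le\chi(Q,\kappa):=\int\min\Big(1,\ e\big(24Qe^{Q|x|}\kappa^{1/(2Q)}\big)^{\exp(-2Q)}\Big)^{1/2}d\Phi(x).$$
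For fixed $Q$, dominated convergence gives $\chi(Q,\kappa)\to0$ as $\kappa\to0$.

*Step 4: conclusion.* In (6), separate the $\mathcal F_Q$-measurable factor due to the nodes of $C_i$ with $b_v\le Q$, and call the remaining factor $F_i^+$. By (16), either $F_i^+=1$, or $E[F_i^+\mid\mathcal F_Q]$ is the distribution function of $M+G/Q$ for a finite $\mathcal F_Q$-measurable $M$. In the second case,
$$E\Big[\int|F_i^+(x)-1\{x\ge M\}|\,dx\,\Big|\,\mathcal F_Q\Big]=E|G|/Q .$$
As $\Phi'\le1$, we obtain $E\|F_i-F_i^Q\|\le2E|G|/Q$. Together with Lemma 3, this gives
$$\limsup\langle E\|F_i-\widehat F_J\|\rangle\le\sqrt{5\kappa}+4E|G|/Q+\chi(Q,\kappa).$$
Choose $Q$, and then $\delta$ and $K$, so that the right side is less than $\varepsilon$. If no $\eta$ had the stated property, a sequence of counterexamples with $\eta\to0$ would contradict this bound. □

**Proof of Theorem 1.** *The upper bound.* Let $H$ be the spectral measure of $P_d$ on the $\ell^1$-simplex. It has mass $d$. By a volume comparison, the simplex has an $(\varepsilon/3)$-net in $\ell^1$ of at most $(7/\varepsilon)^d$ points, all with positive coordinates. Move each point $w$ to a nearest net point $w'$, and build the two max-stable vectors $X,X'$ from the same Poisson process.

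The probability that exactly one of $X_i,X_i'$ exceeds $x$ is at most $x^{-1}\int|w_i-w_i'|\,dH$. Integrating against $d(e^{-1/x})$ and averaging over $i$ gives $\rho\le\varepsilon/3$. Rescaling $X'$ to unit margins costs at most $\varepsilon/3$ more, since the quantile coupling is optimal in each coordinate. The result is a network of depth at most one. So $m_D(d,\varepsilon)\le(7/\varepsilon)^d$ always holds.

*Condition (7) implies (a).* Given coupled kernels $F$ and $\widetilde F$, use independent quantile couplings at the sites. The distance between the two laws is at most
$$\frac1d\sum_{i\le d}E\|F(s_i,\cdot)-\widetilde F(s_i,\cdot)\|.$$
By the law of large numbers, this converges almost surely to the expected integral in (7). Also, (7) and Lemma 2 imply that $F(s,\cdot)\in\mathcal K$ almost surely, for almost every $s$.

*If (b) fails, then (7) holds.* For an interval $I$, let $F_I$ be the average of $F(s,\cdot)$ over $I$, and let $J_I=\{j\le d:s_j\in I\}$. Call a sequence of sites *typical* if (1) holds and, for every $I$ with rational endpoints,
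$$\frac{|J_I|}d\to|I|,\qquad\frac1d\sum_{j\in J_I}E\|F(s_j,\cdot)-F_I\|\to\int_IE\|F(s,\cdot)-F_I\|\,ds .$$
Almost every sequence is typical.

Fix $\varepsilon\in(0,1)$ and take $\delta,K,\eta$ from Proposition 1. By martingale convergence, there is a partition of $[0,1]$ into $k$ equal intervals with
$$\sum_I\int_IE\|F(s,\cdot)-F_I\|\,ds\le\varepsilon\eta/4. \tag{17}$$
Since (b) fails, there is a typical sequence for which
$$m_D(d,\varepsilon\eta/4)<e^{\eta d/(4k)}$$
for infinitely many $d$. Take such a $d$, very large, and a corresponding network of size $m$. Then $|J_I|\ge d/(2k)$ and $\log(m+2)\le\eta|J_I|$ for every $I$.

Given $F$, use one independent uniform variable per site to generate both $Y_j^*$ with law $F(s_j,\cdot)$ and $Y_j^\circ$ with law $F_I$, for $j\in J_I$. The vector $Y^*$ has law $P_d$. Couple it with the vector $Y$ of the network at cost less than $\varepsilon\eta/4$, and extend the coupling to the noise of the network.

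Let $e_I$ be the average of $E|\Phi(Y_j)-\Phi(Y_j^\circ)|$ over $J_I$. For large $d$,
$$\frac1k\sum_Ie_I\le\frac{\varepsilon\eta}2+\frac{\varepsilon\eta}4+o(1)\le\varepsilon\eta .$$
So $e_I\le\eta$ for all but a fraction $\varepsilon$ of the intervals. The vector $(Y_j^\circ)_{j\in J_I}$ is conditionally i.i.d. For each interval with $e_I\le\eta$, Proposition 1 applied to $J_I$ therefore provides $i(I)\in J_I$ with
$$E\|F_{i(I)}-\widehat F_{J_I}\|\le\varepsilon .$$
For the other intervals, choose any $i(I)\in J_I$. In all cases,
$$E\|\widehat F_{J_I}-F_I\|\le e_I+|J_I|^{-1/2}.$$

We now build a step network on the unfolded tree, with its leaves deleted and with the same noise. For $s\in I$ and $i=i(I)$, put
$$a_v(s)^{p_v}=\sum_{v'\in C_i,\ v'\text{ child of }v}e^{p_vw_{v'i}}\quad(p_v<\infty),\qquad a_v(s)=e^{w_{vi}}1\{v\text{ open for }i\}\quad(p_v=\infty).$$
No weight is lost by deleting the leaves, because a leaf that is open for $i$ has $w_{vi}=-\infty$. Comparing (5) and (6) shows that $\widetilde F(s,\cdot)=F_{i(I)}$ on $I$. The margins are correct since $EF_i=\Phi$, and the depth is at most $D$. The estimates above give
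$$E\int_0^1\|F(s,\cdot)-\widetilde F(s,\cdot)\|\,ds\le\frac{\varepsilon\eta}4+\varepsilon\eta+\sqrt{2k/d}+2\varepsilon\le4\varepsilon$$
for large $d$. This proves (7). Since (a) and (b) are incompatible, the theorem follows. □

We record one feature of this proof. Suppose that (a) holds and that $F$ is constant in $s$ on each of $k$ equal intervals. Then that partition satisfies (17), so the step networks in (7) may be taken constant on these intervals.

**Proof of Corollary 1.** An exchangeable target has a kernel that does not depend on $s$. So (a) holds exactly when $F$ is a limit in law of kernels of step networks with constant weights and depth at most $D$. For exchangeable sequences, convergence in law of the directing measures is equivalent to convergence of the finite-dimensional laws [16, Theorem 3.2]. This is pointwise convergence of the scale functions.

By induction on $D$, the scale functions of these step networks have closure $\mathcal C_D$, the nodes of infinite exponent being obtained as $\alpha\to0$. The description of $\mathcal C_1$ follows from the compactness of the set of probability measures on $[0,1]$. □

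**Proof of Corollary 2.** A latent kernel is the conditional law of $\log X(s)$ given all the pairs $(\Gamma_k,B_k)$. Fix $s$ in the given set. Almost surely this law is unbounded above. For every $p>1$, the conditional $p$-th moment of $X(s)$ is at most
$$\sum_k\Gamma_k^{-p}E[W_k(s)^p\mid B_k],$$
which is almost surely finite. But a law in $\mathcal K$ that is unbounded above has $A\ne0$. Its tail is then at least $ce^{-px}$ for large $x$, for some $c,p>0$, so it cannot have all exponential moments. Thus $F(s,\cdot)\notin\mathcal K$, and Theorem 1 gives (b). □

**Proof of Theorem 2.** Constant and Fréchet variables give $\sigma(u)=\|u\|_\infty$ and $\sigma(u)=\|u\|_p$ respectively. Conversely, assume (a) with $D=\infty$. Let $F_0(x)=P(\log W\le x)$ and $t_k=-\log\Gamma_k$. The points $t_k$ have intensity $e^{-t}dt$, and the latent kernel is
$$F(x)=\prod_kF_0(x-t_k).$$
It belongs to $\mathcal K$ almost surely.

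By Fubini's theorem, we can fix the gaps $\Gamma_k-\Gamma_1\sim k$ and let $\Gamma_1\to0$ along values for which $F\in\mathcal K$. Since $EW<\infty$, dominated convergence gives
$$\sum_{k\ge2}P(W>e^x\Gamma_k/\Gamma_1)\to0,$$
so $F(x+t_1)\to F_0(x)$. By Lemma 2, $F_0\in\mathcal K$. Let $(M_0,A_0)$ be its parameters.

Suppose that $W$ is neither constant nor Fréchet. Then $A_0\ne0$, and either $M_0>-\infty$ or $A_0$ is not a single atom. For $q>1$, factor each member of $\mathcal K$ as $F=F^-F^+$, where
$$F^-(x)=\exp\Big(-\int_{[1,q]}e^{-px}A(dp)\Big).$$
We can choose $q$ with $A_0(\{q\})=0$ such that neither $F_0^-$ nor $F_0^+$ is identically one. Consider
$$\Psi(x)=e^{qx}E\big[F^-(0)(1-F^+(x))\big].$$

For a step network with constant weights, $\widetilde F^-$ is $\mathcal F_q$-measurable. By (3), $E[\widetilde F^+(x)\mid\mathcal F_q]=\exp(-Ze^{-qx})$ for an $\mathcal F_q$-measurable $Z\ge0$. Since $(1-e^{-Zy})/y$ is nonincreasing in $y$, the function $\Psi$ of such a network is nondecreasing.

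This property passes to the target. Indeed, $F$ is a limit in law of such kernels. Its measure $A(dp)=\sum_ke^{pt_k}A_0(dp)$ has no atom at $q$, and $F$ is almost surely continuous at each fixed $x$ because $EF=\Phi$. By Lemma 2, the pair $(\widetilde F^-(0),\widetilde F^+(x))$ converges in law to $(F^-(0),F^+(x))$.

On the other hand, $F^\pm(x)=\prod_kF_0^\pm(x-t_k)$, so
$$F^-(0)(1-F^+(x))\le\sum_kF_0^-(-t_k)\big(1-F_0^+(x-t_k)\big).$$
Taking expectations,
$$\Psi(x)\le\int F_0^-(-t)\,e^{(q-1)t}\,\Big[e^{q(x-t)}\big(1-F_0^+(x-t)\big)\Big]dt .$$
The bracket is bounded, and tends to zero as $x\to\infty$, because $F_0^+$ involves only exponents above $q$. The factor in front of it is integrable, because $q>1$ and $F_0^-(-t)\le\exp(-A_0([1,q])e^t)$ for $t\ge0$. Hence $\Psi(x)\to0$ as $x\to\infty$.

A nonnegative nondecreasing function with this limit vanishes identically. As $F^-(0)>0$, this forces $F^+\equiv1$ almost surely, contrary to the choice of $q$. □

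**Proof of Theorem 3.** The first statement is clear from (9). By (5), the latent kernel on $I_l$ is $\exp(-\Lambda_le^{-p_lx})$ for a positive random variable $\Lambda_l$. Suppose that (a) holds for some $D$. Take a sequence of step networks of depth at most $D$, constant on the $I_l$, along which the expected integral in (7) tends to zero. Evaluate them at one site of each $I_l$, and call this coordinate $l$.

*Exit exponents.* Say that coordinate $l$ *exits at $p$* if its path ends in its own leaf attached to a node of exponent $p$. Let $O$ be a bounded open neighborhood of $p_l$. Given the noise of the tree, the probability of an exit in $O$ is
$$\int_{\mathbb R}\widetilde F(x)\int_Ope^{-px}\widetilde A(dp)\,dx,$$
where $\widetilde F$ is the kernel on $I_l$ and $\widetilde A$ is its measure. For the limiting kernel this expression equals $1$. By Lemma 2 and Fatou's lemma, coordinate $l$ exits in $O$ with probability tending to one.

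*Shared nodes.* Let $f_l(v)$ be the probability that the path of $l$ contains $v$, so that $f_l(v)=E\pi_{lv}(q)$ for $v\in\mathcal A_q$. For $l<k$ put
$$\alpha_l(q)=\sum_{v\in\mathcal A_q}\sqrt{f_l(v)f_k(v)}\le1 .$$
For $q>p_l$, the path of $l$ is already in its own leaf with probability tending to one, and $f_k$ vanishes on such leaves. Hence $\alpha_l(q)\to0$.

The martingale $E[Y_l\mid\mathcal F_q]=M_l(q)+\gamma/q$ has jumps $q^{-1}\log(1+z\pi_{lv})$. By (10) and the Cauchy–Schwarz inequality, first in $z$ and then for the expectation,
$$\operatorname{Cov}(Y_l,Y_k)=\int_1^\infty E\sum_{v\in\mathcal A_q}\int_0^\infty\log(1+z\pi_{lv})\log(1+z\pi_{kv})\frac{dz}{z^2}\frac{dq}{q^3}\le\frac{\pi^2}3\int_1^\infty\alpha_l(q)\frac{dq}{q^3}.$$
For the target, this pair is logistic with exponent $p_l$. The same formula gives it the covariance $(\pi^2/3)\int_1^{p_l}q^{-3}dq$. The covariances converge, since the bivariate laws converge weakly and have fixed Gumbel margins. Therefore $\alpha_l\to1$ in measure on $(1,p_l)$.

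*Counting levels.* Pass to a subsequence along which these convergences hold almost everywhere. Choose disjoint intervals $(q_l,q_l')\subset(1,\infty)$ containing $p_l$, for $l=1,\dots,k$, such that $\alpha_l(q_l)\to1$ when $l<k$.

With probability tending to one, coordinate $l$ exits in $(q_l,q_l')$. The node of its path alive at time $q_l$ then has its exponent in that interval. Since $\alpha_l(q_l)\to1$, the probability vectors $f_l$ and $f_k$ on $\mathcal A_{q_l}$ become close in total variation. So the node of the path of $k$ alive at time $q_l$ also has its exponent in $(q_l,q_l')$, with probability tending to one.

By a union bound, the path of $k$ then contains nodes with exponents in each of the $k$ disjoint intervals, with probability tending to one. None of these nodes is the root or a leaf. Thus $D\ge k$, and Theorem 1 gives (b) for $D=k-1$. □
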